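\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{Recovering Generic Polynomial Concepts and Their\\ Latent Variables from Noiseless Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Meka, Panigrahy and Shah proposed representing a concept by its signature, the null space of a moment matrix. We determine, up to constants, the degree at which this signature reveals the process that generated the data. We consider unlabeled, noiseless samples from $m$ concepts. Each is the image of an unknown degree-$r$ polynomial map from $\R^k$ to $\R^d$, with an unknown latent distribution that has a density. We assume that the coefficients avoid a set of measure zero and that $d$ is at least a large constant times $k$. We prove that the signature passes from empty to complete at the degree predicted by a parameter count, up to an absolute constant factor in the degree and in $d$. Above this threshold, linear algebra recovers the clusters, and recovers the generators and latent variables up to affine changes of coordinates. Moments of order below the threshold cannot identify the generators by any method. For fixed $r\ge2$, a fixed number of equally likely concepts, and $d/k$ large in terms of $r$, the threshold is $\Theta(1+\tau)$ with $\tau=(k^r/d)^{1/(r-1)}$, and the algorithm uses $\mathrm{poly}(d)\,k^{O(1+\tau)}$ arithmetic operations. This is polynomial when $d\ge\varepsilon k^r$ for any fixed $\varepsilon>0$, and subexponential in $k$ when $d=k^{1+\delta}$ for any fixed $\delta>0$.
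\end{abstract}

\section{Introduction}

Unsupervised learning rests on the hope that data come from a few concepts, each controlled by a few latent variables, and that a learner can find both. Li, Meka, Panigrahy and Shah \cite{LMPS} give this hope a concrete form. A concept is an algebraic manifold, such as the image of a polynomial generator, and its \emph{signature} is the null space of the second moment matrix of polynomial features (see also \cite{VCA,PPL}). For a generator of degree $r$ with $k$ latent variables they give a signature of size $r^{\tilde O(k^2)}$ for testing membership. They also propose using attention to collect the points that belong to one concept. This leaves open whether concepts can provably be separated in unlabeled data, whether a signature can be turned back into a generator and its latent variables, and which moments these tasks require.

Earlier work answers parts of these questions under further assumptions. Ahuja et al.\ \cite{AMWB} identify the latent variables of a polynomial generator up to an affine map when its coefficient matrix has full column rank. This requires an observed coordinate for every latent monomial, so the ambient dimension $d$ must be at least about $\binom{k+r}{r}$. Chen, Li, Li and Zhang \cite{CLLZ} learn smoothed homogeneous generators with rotation-invariant latent distributions. They handle quadratics when $d=\tilde\Omega(k^2)$, and odd degrees when the coefficient tensors have constant rank and $d$ is a large polynomial in $k$. Unions of linear concepts can be clustered with polynomial features \cite{VMS,CGKMS}. We know of no earlier polynomial-time or subexponential-time algorithm for an unknown latent distribution in the \emph{overcomplete} case, where the latent monomials far outnumber the observed coordinates.

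In this work we answer the three questions for generic generators and noiseless data. The starting point is a count. With $m$ concepts, a polynomial of degree $t$ in the observation gives $m$ polynomials of degree $rt$ in the latent variables. If
\begin{equation}\label{eq:count}
\binom{d+t}{t}\ \ge\ m\binom{k+rt}{k},
\end{equation}
one may hope that \emph{every} such $m$-tuple arises. If the inequality fails, one may expect the data to satisfy no equation of degree $t$. Algebraic geometers call this behavior maximal rank. It is known for general unions of lines \cite{HH} and general rational space curves \cite{Hir}. Boij and Conca \cite{BC} study the question in more variables, where the exact statement can fail. We prove that both predictions hold for all $m,k,r,d,t$ after $d$ and $t$ are changed by an absolute constant factor.

\subsection{Our contribution}

The results below are for almost every choice of coefficients, for all latent distributions with a density, and for $d$ at least a large constant times $k$.

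\begin{itemize}
\item \textbf{A threshold for signatures.} Up to an absolute constant factor in the degree and in $d$, the count \eqref{eq:count} locates both the first equation satisfied by the data and the degree at which all latent polynomials become available (Theorem~\ref{thm:threshold}). It therefore also gives the order of the moments that identify the generators. The lower bound applies to every method that uses only those moments (Theorem~\ref{thm:moments}).

\item \textbf{Concepts and latent variables from unlabeled data.} A deterministic algorithm separates the concepts and recovers each generator and each latent point, up to one affine map per concept (Theorem~\ref{thm:algorithm}). It needs at most $m(2r)^{O(k)}$ samples per concept and runs in time polynomial in its input. So for equally likely concepts the time is polynomial in $m$, with an exponent independent of $k$ and $r$.

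\item \textbf{A tradeoff between dimension and time.} Fix $r\ge2$ and $m$, and let $d/k$ be large in terms of $r$. Then the necessary and sufficient order of moments is $\Theta(1+(k^r/d)^{1/(r-1)})$ (Corollary~\ref{cor:main}). A single quadratic generator, for example, is recovered in polynomial time when $d=\varepsilon k^2$, and in time $\exp(\tilde O(\sqrt k))$ when $d=k^{3/2}$.

\item \textbf{Deep and homogeneous generators.} The recovery guarantee holds for almost all weights of sufficiently wide polynomial networks of any depth. For exact samples and generic homogeneous generators, we also remove the rank, parity and distribution assumptions of \cite{CLLZ} (Section~\ref{sec:extensions}).
\end{itemize}

Time is measured in exact arithmetic operations. Unlike \cite{CLLZ,CGKMS}, we prove no stability under errors in the data or the moments. Our constants are large, and our lower bound concerns the order of moments rather than the time of arbitrary algorithms.

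\section{Signatures of a dictionary of concepts}\label{sec:signatures}

\paragraph{Notations.} We write $N(a,b)=\binom{a+b}{a}$. The vector $\phi_\ell(x)$ lists the monomials of degree at most $\ell$ in $x\in\R^d$, and $P_u$ is the space of polynomials of degree at most $u$ in $z\in\R^k$. For spaces of functions, $AB$ is the span of the products $ab$ with $a\in A$ and $b\in B$, and $A^u$ is the span of the $u$-fold products. The integers $m,k,r$ are positive. ``Almost every'' refers to Lebesgue measure on the coefficients, so it covers any perturbation with a density of worst-case coefficients.

\begin{definition}[Dictionary]
A \emph{dictionary} of type $(m,k,r)$ in $\R^d$ is a list $G=(G_1,\dots,G_m)$ of polynomial maps $\R^k\to\R^d$ of degree at most $r$. Its concepts are $\M_j=G_j(\R^k)$, and $\M$ is their union. Two dictionaries are \emph{equivalent} if they differ by a permutation of the labels and an invertible affine change of variables in each generator.

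A \emph{latent distribution} is a law of $(J,Z)\in[m]\times\R^k$ in which each label has positive probability and $Z$ has a density given $J$. The observation is $X=G_J(Z)$. In statements about moments we also assume that $Z$ has finite moments.
\end{definition}

Equivalent dictionaries produce the same family of distributions, so recovery up to equivalence is the most that can be asked.

The signature $T_\ell(X)$ of \cite{LMPS} is the orthogonal projection onto the null space of $\E[\phi_\ell(X)\phi_\ell(X)^\top]$. Since $Z$ has a density, this null space is the kernel of the substitution map
\[
\sigma_\ell:\{f\in\R[x]:\deg f\le\ell\}\longrightarrow\R^m\otimes P_{r\ell},
\qquad f\longmapsto(f\circ G_1,\dots,f\circ G_m).
\]
Here $\R^m\otimes P_u$ is the space of $m$-tuples of polynomials, multiplied entry by entry.

\begin{definition}[Empty and complete signatures]
The signature is \emph{empty} in degree $\ell$ if $\sigma_\ell$ is injective, that is, if $T_\ell(X)=0$. It is \emph{complete} in degree $\ell$ if $\sigma_\ell$ is surjective.
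\end{definition}

\subsection{Warm up: one quadratic concept}

Completeness says that some minor of $\sigma_\ell$ is nonzero. This minor is a polynomial in the coefficients, so one example proves completeness for almost every dictionary. We describe the example informally for $m=1$ and $r=2$.

Choose $4p$ subspaces $L_v\subset P_1$ of dimension about $k/p$, any $p$ of which span $P_1$. Place them at the vertices of an expander. Let the coordinates of $G$ span the spaces $L_v^2$, together with $L_vL_w$ for the edges $vw$. This takes $d=O(k^2/p)$ coordinates.

Suppose that a linear functional is nonzero on a product of $2\ell$ affine forms. We can replace any one factor by an element of $L_v$ and keep the value nonzero, for all but $p-1$ vertices $v$. If $\ell$ is a large multiple of $p$, such moves gather the factors on a connected set of vertices, with many factors at each. Pairing factors along a spanning tree corrects the parity at every vertex. The resulting product is a polynomial of degree $\ell$ in the coordinates of $G$. So no nonzero functional kills the image of $\sigma_\ell$, and the signature is complete in degree $O(p)=O(k^2/d)$.

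\subsection{Extending to all dictionaries}

For $d>k$, let $t^*(d)$ be the least $t\ge1$ that satisfies \eqref{eq:count}. Throughout, $C=2100$.

\begin{theorem}[Signature threshold]\label{thm:threshold}
Let $d\ge2Ck$, and put
\[
\ell_-=t^*(Cd)/C,\qquad \ell_+=C\,t^*(\lfloor d/C\rfloor).
\]
For almost every dictionary of type $(m,k,r)$ in $\R^d$, the signature is empty in every degree $\ell<\ell_-$ and complete in every degree $\ell\ge\ell_+$.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}.

\textit{Proof idea.} For completeness we add a second kind of factor, which distinguishes the concepts, and we correct residues modulo $r$ along the tree. For emptiness we use generators that are sums of independent pieces. The same moves then spread the arguments of a supposed equation over the pieces, until it has too small a degree in each piece to vanish there.

For fixed $r$ and $m$, the resulting tradeoff has the exponent found by Hsieh and Kothari \cite{HK} for refuting random polynomial systems. Their upper bound concerns the \emph{ideal} generated by the coordinates, where arbitrary polynomials in $z$ may be used as multipliers. A learner does not see $z$, so we need the \emph{algebra} generated by the coordinates, where no factor may be left over. The expander removes the leftover factors. Using an expander to keep a large connected piece after deletions is an idea of Alon and Chung \cite{AC}.

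\subsection{What the moments determine}

\begin{theorem}\label{thm:moments}
Let $X$ be generated by a dictionary $G$ and any latent distribution, and let $\ell\ge1$.
\begin{enumerate}
\item[(a)] Suppose the signature is complete in degree $\ell$. Then a point $x\in\R^d$ lies in $\M$ if and only if $T_{2\ell}(X)\phi_{2\ell}(x)=0$. If a dictionary of the same type, with some latent distribution, matches the moments of $X$ through order $4\ell$, then it is equivalent to $G$.
\item[(b)] Suppose the signature is empty in degree $\ell$. Then every dictionary of the same type that is sufficiently close to $G$ matches the moments of $X$ through order $\ell$ for some latent distribution.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:moments}. When $d>k$ the set $\M$ has measure zero, so arbitrarily small translations change it. The dictionaries in (b) therefore include inequivalent ones.

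\section{Learning a dictionary from unlabeled samples}\label{sec:algorithm}

The input is a list $x_1,\dots,x_n\in\R^d$ and a degree $\ell\ge1$. We store a function by its values on the samples and multiply functions entry by entry.

\begin{enumerate}
\item \textbf{Features.} Compute the spaces $U_\ell,U_{\ell+1}\subseteq\R^n$ of polynomials in $x$ of degree at most $\ell$ and $\ell+1$.

\item \textbf{Attention.} Let $K$ be the orthogonal projection onto $U_\ell$. Join samples $a$ and $b$ when $K_{ab}\ne0$. Run the remaining steps on each connected component, restricting all functions to it.

\item \textbf{Division.} Compute $W=\{f:fU_\ell\subseteq U_{\ell+1}\}$.

\item \textbf{Latent coordinates.} Compute the space $\mathfrak g$ of linear maps $\delta:W\to W$ such that $\delta1=0$ and, for all $f_i,g_i\in W$,
\[
\sum_if_ig_i=0\quad\Longrightarrow\quad\sum_i\big((\delta f_i)g_i+f_i(\delta g_i)\big)=0.
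\]
Then compute
\begin{align*}
\mathfrak n&=\{\delta\in\mathfrak g:\operatorname{tr}(\delta\delta')=0\text{ for all }\delta'\in\mathfrak g\},\\
W_1&=\{f\in W:\delta\delta'f=0\text{ for all }\delta,\delta'\in\mathfrak n\}.
\end{align*}

\item \textbf{Generator.} Choose a basis $1,\hat z_1,\dots,\hat z_k$ of $W_1$. Write each coordinate of $x$ as a polynomial of degree at most $r$ in $\hat z$.
\end{enumerate}

These operations have precedents. Step 2 applies the shape interaction matrix of \cite{CK} to polynomial features. Products and quotients of function spaces are used to attack subcodes of codes on curves \cite{Wie,CMP}. Step 4 adapts the Lie algebra method for parametrizing Veronese surfaces \cite{GHPS}. Theorem~\ref{thm:threshold} is what makes them succeed in low degree for overcomplete generators in many variables.

\begin{theorem}[Exact recovery]\label{thm:algorithm}
Suppose the signature of $G$ is complete in degrees $\ell$ and $\ell+1$. Let $x_a=G_{j_a}(z_a)$. Suppose that, for each $j$, no nonzero element of $P_{r(2\ell+1)}$ vanishes on $\{z_a:j_a=j\}$. Then the algorithm uses $\mathrm{poly}(n,d)$ arithmetic operations and returns the true partition of the samples, a dictionary equivalent to $G$, and the latent point of every sample in that dictionary's coordinates.
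\end{theorem}

\paragraph{Attention after whitening.} We have $K_{ab}=\phi_\ell(x_a)^\top\hat M^+\phi_\ell(x_b)$, where $\hat M=\sum_a\phi_\ell(x_a)\phi_\ell(x_a)^\top$. Up to normalization this is the cosine attention of \cite{LMPS}, applied to whitened features. Under the hypotheses of the theorem, it is exactly zero between different concepts.

\begin{corollary}[Main result]\label{cor:main}
Let $d\ge2Ck$. For almost every dictionary of type $(m,k,r)$ and every latent distribution, the algorithm with $\ell=\ell_+$ succeeds almost surely on independent samples, provided each concept has supplied at least $n_0=N(k,r(2\ell_++1))$ of them. Moreover:
\begin{enumerate}
\item[(a)] $n_0\le m(2r)^{O(k)}$.
\item[(b)] Let $r\ge2$, $m\le2^k$ and $d\ge4C(2e)^rk$, and put $\tau=(k^r/d)^{1/(r-1)}$. Then
\[
\ell_+=O(1+\tau+\log m),\qquad n_0\le(k+1)^{O(r(1+\tau+\log m))}.
\]
The signature is empty in every degree $\ell\le c_r\tau$, where $c_r=(4^rr!)^{-1/(r-1)}$.
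\end{enumerate}
The constants in $O(\cdot)$ are absolute.
\end{corollary}

If every label has probability at least $w$, a Chernoff bound shows that $O((n_0+\log(m/\beta))/w)$ samples suffice with probability $1-\beta$. Both results are proved in Appendix~\ref{app:algorithm}.

\section{Connection to deep and homogeneous generators}\label{sec:extensions}

Structured generators may form a set of measure zero among all generators, so they need separate statements. A \emph{polynomial network} alternates affine maps with $L$ coordinatewise activations $u\mapsto u^a$, beginning and ending with an affine map. Its degree is $r=a^L$.

\begin{proposition}[Deep generators]\label{prop:deep}
Let $d\ge2Ck$. Let each of the $m$ generators be a separate polynomial network of degree $r$, with all hidden layers of width at least $\max(d,Ckr)$. For almost every choice of weights and biases, the signature is complete in all degrees $\ell\ge\ell_+$. Hence the recovery guarantee and upper bounds of Corollary~\ref{cor:main} hold for the clusters, the latent variables and the end-to-end maps.
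\end{proposition}

\begin{proposition}[Homogeneous generators]\label{prop:hom}
Fix $r\ge2$. Let $k\ge2$ and $d\ge4C(2e)^rk$, and let $\tau$ be as above. For almost every homogeneous $G:\R^k\to\R^d$ of degree $r$ and every latent density, $k^{O(1+\tau)}$ exact samples almost surely suffice to recover $G$ up to an invertible linear change of variables. The algorithm uses arithmetic operations and real roots, polynomially many in its input size. If $Z\sim\mathcal N(0,I)$, then $O(k^2/\varepsilon^2)$ further samples give, with probability at least $0.9$, a generator $\hat G$ such that $\hat G(Z)$ is within $\varepsilon$ of $G(Z)$ in total variation.
\end{proposition}

The proofs are in Appendix~\ref{app:extensions}.

\appendix

\section{The signature threshold}\label{app:threshold}

We use the following standard facts, with $a\ge1$ in the second:
\begin{gather*}
N(a,b)=\prod_{i=1}^a\Big(1+\frac bi\Big),\qquad
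\Big(1+\frac ba\Big)^a\le N(a,b)\le\Big(e\Big(1+\frac ba\Big)\Big)^a,\\
N(a+a',b+b')\ge N(a,b)N(a',b').
\end{gather*}
The first gives $N(k,rt)\le r^kN(k,t)$.

\subsection{Two combinatorial lemmas}

Call a family of subspaces $(L_v)$ of a vector space $E$ \emph{$p$-spanning} if any $p$ of them span $E$. Grouping vectors in general position gives such families of any finite size with $\dim L_v\le\lceil\dim E/p\rceil$.

\begin{lemma}[Moving a factor]\label{lem:move}
Suppose a multilinear form is nonzero at a list of arguments, one of which ranges over $E$. Let $(L_v)$ be $p$-spanning in $E$. For all but at most $p-1$ indices $v$, that argument can be replaced by an element of $L_v$ so that the value stays nonzero.
\end{lemma}
\begin{proof}
Fixing the other arguments gives a nonzero linear functional on $E$. It cannot vanish on $p$ of the subspaces.
\end{proof}

We call this \emph{placing} the argument at $v$. The forbidden indices may change after each move.

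\begin{lemma}\label{lem:graph}
For every $p\ge1$ there is a graph with $4p$ vertices, at most $64p$ edges and maximum degree at most $32$, in which every set of $3p$ vertices contains a connected set of at least $2p$ vertices.
\end{lemma}
\begin{proof}
Take $16$ independent uniform permutations $\pi$ and join each $v$ to each $\pi(v)$, discarding loops. Two given disjoint sets of size $p$ have no edge between them with probability at most $(3/4)^{16p}$. There are at most $3^{4p}$ such pairs, and $3^4(3/4)^{16}<1$. So we can choose the graph to join every such pair.

Suppose all components induced on some set of $3p$ vertices have size less than $2p$. Then some union of components has size in $[p,2p)$: take one component of size at least $p$ if there is one, and otherwise add components until the size reaches $p$. This union has no edge to the remaining vertices of the set, of which there are more than $p$. This is a contradiction.
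\end{proof}

\subsection{A dictionary with a complete signature}

Fix $p,t,h\ge1$ and the graph of Lemma~\ref{lem:graph}. Choose
\begin{itemize}
\item a subspace $\Lambda\subseteq\R^m$ with $\Lambda^t=\R^m$;
\item $p$-spanning families $(L_v)$ in $P_1$ and $(\Lambda_v)$ in $\Lambda$, indexed by the vertices, with $\dim L_v\le b:=\lceil(k+1)/p\rceil$ and $\dim\Lambda_v\le\lceil\dim\Lambda/p\rceil$;
\item a set $A\subseteq\{1,\dots,r-1\}$ such that each of $0,\dots,r-1$ is a sum of at most $h$ elements of $A$, with repetition allowed.
\end{itemize}
Whenever $N(q,t)\ge m$, we can take $\dim\Lambda\le q+1$. Indeed, there are then $m$ points of $\R^q$ at which polynomials of degree at most $t$ take arbitrary values, and we let $\Lambda$ be the affine functions restricted to these points.

With $\one$ the all-ones vector, define
\[
V=\sum_v(\Lambda_v+\R\one)\otimes L_v^r\;+\;\sum_{(v,w)}\sum_{a\in A}\one\otimes L_v^aL_w^{r-a}\ \subseteq\ \R^m\otimes P_r,
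\]
where $(v,w)$ ranges over ordered pairs of adjacent vertices.

\begin{lemma}\label{lem:tokens}
Let $s=\lceil t/p\rceil$. If $\ell\ge4p(32h+s)$, then $V^\ell=\R^m\otimes P_{r\ell}$.
\end{lemma}
\begin{proof}
Let $F$ be a nonzero linear functional on $\R^m\otimes P_{r\ell}$. It suffices to show that $F$ is nonzero on $V^\ell$. The products
\[
\lambda_1\cdots\lambda_t\otimes y_1\cdots y_{r\ell},\qquad\lambda_i\in\Lambda,\quad y_i\in P_1,
\]
span the whole space, so $F$ is nonzero on one of them. We change its factors one at a time by Lemma~\ref{lem:move}. Put $\kappa=r(32h+s)$.

First, while fewer than $3p$ vertices hold $\kappa$ of the factors $y_i$, place a new $y_i$ at a vertex holding fewer than $\kappa$. There are more than $p$ such vertices, so a move is available. We do not run out of factors, because $4p\kappa\le r\ell$. By Lemma~\ref{lem:graph}, there is now a connected set $Q$ of at least $2p$ vertices, each holding $\kappa$ factors.

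Second, take every $y_i$ that is unplaced or lies outside $Q$, and place it in $Q$. This is possible because $|Q|\ge p$.

Third, place the $\lambda_i$ in $Q$, with at most $s$ at each vertex. Before each move fewer than $t\le ps$ of them have been placed, so at most $p-1$ vertices are full. At most $p-1$ vertices are forbidden. Since $|Q|\ge2p$, a move is available.

The functional $F$ is nonzero on the resulting product. We show that this product lies in $V^\ell$ by dividing its factors into bundles. Root a spanning tree of $Q$, and process the non-root vertices with children before parents. At a vertex $v$ with parent $w$, let $a\in\{0,\dots,r-1\}$ be the residue modulo $r$ of the number of $y_i$ still at $v$. Write $a=a_1+\dots+a_j$ with $j\le h$ and $a_i\in A$. For each $i$, remove a bundle of $a_i$ factors from $v$ and $r-a_i$ factors from $w$.

Each tree edge removes at most $hr$ factors from either endpoint. So every vertex of $Q$ keeps at least $\kappa-32hr=rs$ factors, and all the removals are possible. Each non-root vertex ends with a multiple of $r$ factors. So does the root, because the total was $r\ell$. Split the remaining $y_i$ at each vertex into bundles of size $r$. Each vertex has at least $s$ of these bundles, so its $\lambda_i$ can be attached to distinct ones. Attach $\one$ to all other bundles. There are $\ell$ bundles, and the product within each lies in $V$.
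\end{proof}

\begin{proposition}\label{prop:onto}
Let $t\ge1$ and $N(d,t)\ge mN(k,rt)$. For every $d'\ge Cd$, some dictionary of type $(m,k,r)$ in $\R^{d'}$ has a complete signature in all degrees $\ell\ge Ct$.
\end{proposition}
\begin{proof}
The hypothesis implies $d\ge k$. A dictionary in $\R^{d'}$ is a list of $d'$ elements of $\R^m\otimes P_r$. We use a basis of $V$, padded with zeros. By Lemma~\ref{lem:tokens}, it suffices to arrange $\dim V\le Cd$ and $4p(32h+s)\le Ct$.

\emph{Case $t\le k$.} Put $\gamma=\lfloor k/t\rfloor\ge1$ and $B=N(\gamma,r)$. Then
\[
mB^t\le mN(k,rt)\le N(d,t)\le(2ed/t)^t,
\]
so $tm^{1/t}B\le2ed$. Take $p=4t$, $h=1$ and $A=\{1,\dots,r-1\}$. Since $k+1\le(\gamma+1)t$, we have $b\le\lceil(\gamma+1)/4\rceil$, and hence $2b-1\le\gamma$. Thus each of $L_v^r$ and $(L_v+L_w)^r$ has dimension at most $N(2b-1,r)\le B$.

Take $q=\lceil tm^{1/t}\rceil$, so that $N(q,t)\ge m$. Then $\dim\Lambda\le pm^{1/t}$ and $\dim\Lambda_v+1\le3m^{1/t}$. Therefore
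\[
\dim V\le12pm^{1/t}B+64pB\le304\,tm^{1/t}B\le608e\,d\le Cd.
\]
Also $s=1$, so $4p(32h+s)=528t$.

\emph{Case $t>k$.} Take $p=k+1$, so $b=1$ and $s\le2t/p$. Take $q=d$. To choose $A$, put
\[
u=\min(d,t),\quad u'=\max(d,t),\quad g=\lceil u'/u\rceil+1,\quad j=\lceil3u/k\rceil.
\]
Since $u\ge k$, we have $j\le4u/k$ and $(g-1)j\le8u'/k$. Also
\[
r^k\le N(k,rt)\le N(d,t)\le(eg)^u\le g^{3u},
\]
so $r\le g^j$. Every number below $r$ thus has at most $j$ digits in base $g$.

If $d\ge t$, let $A$ consist of the numbers $cg^i<r$ with $1\le c<g$ and $0\le i<j$, and take $h=j$. If $d<t$, let $A$ consist of the numbers $g^i<r$ with $0\le i<j$, and take $h=(g-1)j$. In both cases $|A|\le8d/k$ and $h\le8t/k$. Using $p\le2k$,
\[
\dim V\le4p\Big(\frac{d+1}p+2\Big)+128p|A|\le2072d,
\qquad 4p(32h+s)\le2056t.\qedhere
\]
\end{proof}

\subsection{A dictionary with an empty signature}

\begin{lemma}\label{lem:sum}
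Let $p,b,q,s,m_0$ be positive integers with
\[
2pb\le k,\qquad m_0^{2p}\le m,\qquad N(q-1,s)\le m_0N(b-1,r).
\]
Then some dictionary of type $(m,k,r)$ in $\R^{pq}$ has an empty signature in degree $ps$.
\end{lemma}
\begin{proof}
Choose $N(q-1,s)$ points of $\R^q$ on which no nonzero form of degree $s$ vanishes. Then no nonzero form of smaller degree vanishes on them either. By interpolation, a homogeneous degree-$r$ map $\R^b\to\R^q$ can be made to pass through any $N(b-1,r)$ points. So there are $m_0$ such maps $h_1,\dots,h_{m_0}$ whose images cover the chosen points. The union $Y$ of these images is closed under positive scaling.

Choose matrices $A_1,\dots,A_{2p}\in\R^{pq\times q}$ whose column spaces are $p$-spanning. For each $(j_1,\dots,j_{2p})\in[m_0]^{2p}$, take the generator
\[
\sum_{v=1}^{2p}A_vh_{j_v}(z^{(v)}),
\]
where the $z^{(v)}$ are disjoint blocks of $b$ latent variables. Repeat generators if necessary to have $m$ of them. Then $\M=\sum_vA_vY$.

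Suppose a nonzero polynomial $f$ of degree at most $ps$ vanishes on $\M$. Scaling the $y_v$ independently shows that every multihomogeneous component of $f(\sum_vA_vy_v)$ vanishes on $Y\times\dots\times Y$.

Take a nonzero homogeneous part of $f$ and its symmetric multilinear form. By Lemma~\ref{lem:move}, we can place its arguments in the column spaces, at most $s$ in each, with a nonzero value. Indeed, at each move at most $p-1$ of the $2p$ indices are full and at most $p-1$ are forbidden. Hence $f(\sum_vA_vy_v)$ has a nonzero component that is a form of degree at most $s$ in each $y_v$. Restriction to $Y$ is injective on forms of each such degree, and a tensor product of injective maps is injective. So this component does not vanish on $Y\times\dots\times Y$, a contradiction.
\end{proof}

Emptiness persists when we lower the degree or delete coordinates.

\begin{proposition}\label{prop:into}
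Let $d,t\ge C$ and $N(d,t)\le mN(k,rt)$. Then some dictionary of type $(m,k,r)$ in $\R^{\lfloor d/C\rfloor}$ has an empty signature in degree $\lfloor t/C\rfloor$.
\end{proposition}
\begin{proof}
\emph{Case $t\le4k$.} Put $b=\lceil2k/t\rceil+1\le10k/t$. Split $N(k,rt)=\prod_{j=1}^{rt}(1+k/j)$ into $r$ consecutive blocks of $t$ factors. The first block is at most $(e(1+k/t))^t\le(eb)^t$. For $i\ge2$, each factor in block $i$ is at most $1+2k/(it)\le1+(b-1)/i$. Hence $N(k,rt)\le(eN(b-1,r))^t$, and the hypothesis gives
\[
d/t\le e\,m^{1/t}N(b-1,r).
\]
Apply Lemma~\ref{lem:sum} with $p=\lfloor t/20\rfloor$, $s=1$, $m_0=\lfloor m^{1/t}\rfloor$ and $q=m_0N(b-1,r)$. Here $q\ge d/(2et)$. We obtain degree $p\ge t/40$ and dimension $pq\ge d/(80e)$, which suffices.

\emph{Case $t>4k$.} If $d<66k$, then $\lfloor d/C\rfloor\le k$ and a surjective linear generator works. So assume $d\ge66k$, and put $v=\lfloor t/k\rfloor$. Then
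\[
N(66,v)\ge\frac{(v+1)(v+2)}2\cdot\frac{67}3\ge e^2(v+2)^2,
\]
and therefore $N(d,t)\ge N(66,v)^k\ge N(k,t)^2$. The hypothesis also gives $N(d,t)\le mr^kN(k,t)$. Together these imply $N(d,t)\le m^2r^{2k}$.

Put $q=\lfloor d/(4k)\rfloor$, $s=\lfloor t/(4k)\rfloor$ and $m_0=\lfloor m^{1/k}\rfloor$. From $N(q,s)^{4k}\le N(d,t)$ we get $N(q,s)^2\le m^{1/k}r$. Since $N(q,s)\ge2$, it follows that $N(q,s)\le m_0r$.

If $k\ge4$, apply Lemma~\ref{lem:sum} with $b=2$ and $p=\lfloor k/4\rfloor\ge k/7$. This gives $pq\ge d/56$ and $ps\ge t/56$. If $k\le3$, choose $N(q,s)\le mr$ points of $\R^q$ on which no nonzero polynomial of degree at most $s$ vanishes. Cover them by $m$ polynomial curves of degree at most $r$. This gives dimension $q\ge d/24$ and degree $s\ge t/24$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

Proposition~\ref{prop:onto}, applied with dimension $\lfloor d/C\rfloor$ and degree $t^*(\lfloor d/C\rfloor)$, gives a dictionary in $\R^d$ whose signature is complete for all $\ell\ge\ell_+$. If $1\le\ell<\ell_-$, then $N(Cd,C\ell)<mN(k,rC\ell)$. Proposition~\ref{prop:into} then gives a dictionary in $\R^d$ whose signature is empty in degree $\ell$.

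For each of these degrees, the example shows that an appropriate minor of $\sigma_\ell$ is a nonzero polynomial in the coefficients. The union of the zero sets of these countably many polynomials has measure zero.\qed

\section{What the moments determine}\label{app:moments}

\begin{proof}[Proof of Theorem~\ref{thm:moments}(a)]
The condition $T_{2\ell}(X)\phi_{2\ell}(x)=0$ says that every polynomial of degree at most $2\ell$ that vanishes on $\M$ also vanishes at $x$. This holds for $x\in\M$.

Conversely, suppose it holds at $x$. Then $\chi(\sigma_\ell f)=f(x)$ defines a linear functional on $\R^m\otimes P_{r\ell}$ with $\chi(1)=1$. Suppose $a$, $b$ and $ab$ lie in this space, with preimages $f_a$, $f_b$ and $f_{ab}$. The polynomial $f_af_b-f_{ab}$ vanishes on $\M$, so $\chi(ab)=\chi(a)\chi(b)$.

The standard basis vectors $e_j\in\R^m$ are idempotents with sum $1$. So $\chi(e_j)=1$ for exactly one $j$, and $\chi(a)=\chi(e_ja)$ for all $a$. Put $\zeta_i=\chi(e_j\otimes z_i)$. Induction on the degree of a monomial gives $\chi(a)=a_j(\zeta)$ for all $a$. Applying this to the coordinates of $G$ yields $x=G_j(\zeta)$.

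Now let $G'$ be a dictionary of the same type that matches the moments through order $4\ell$. It has the same signatures through degree $2\ell$. Its map $\sigma_\ell$ has the same rank and is therefore also surjective. By the first part, $\M'=\M$.

Completeness gives polynomials in $x$ that equal $1$ on one concept and $0$ on the others. So the concepts are the connected components of $\M$, and after relabeling $\M'_j=\M_j$. Completeness also gives a polynomial left inverse of $G_j$. Hence $G'_j=G_j\circ h$ for a surjective polynomial map $h:\R^k\to\R^k$. Choose $f$ of degree at most $\ell$ with $f\circ G_j=z_i^{r\ell}$. Then $h_i^{r\ell}=f\circ G'_j$ has degree at most $r\ell$. So $h$ is affine, and being surjective it is invertible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}(b)]
Let $\nu$ be the latent distribution, and write $\psi_G(j,z)=\phi_\ell(G_j(z))$. Choose a bounded set $B\subset[m]\times\R^k$ with positive mass on each label. The matrix
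\[
\Sigma_G=\int_B\psi_G\psi_G^\top\,d\nu
\]
is positive definite. Indeed, a null vector would give, for each label, a polynomial in $z$ vanishing on a set of positive Lebesgue measure. That vector would lie in $\ker\sigma_\ell=0$.

For $G'$ close to $G$, set
\[
c=\Sigma_{G'}^{-1}\int(\psi_G-\psi_{G'})\,d\nu,
\qquad d\nu'=\big(1+1_B\langle c,\psi_{G'}\rangle\big)\,d\nu.
\]
Then $\int\psi_{G'}\,d\nu'=\int\psi_G\,d\nu$. The constant monomial shows that $\nu'$ has mass one. As $G'\to G$ we have $c\to0$, so the factor multiplying $d\nu$ eventually lies in $[1/2,3/2]$. Thus $\nu'$ is a latent distribution with the required moments.
\end{proof}

\section{Learning a dictionary}\label{app:algorithm}

\subsection{Proof of Theorem~\ref{thm:algorithm}}

By hypothesis, an identity of degree at most $r(2\ell+1)$ that holds at the latent samples of a concept is an identity of polynomials. We use this throughout.

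\emph{Steps 1 and 2.} By completeness, $U_\ell$ is the direct sum over the concepts of $P_{r\ell}$ evaluated at their latent samples. The summands have disjoint supports, so $K$ vanishes between different concepts.

Suppose a connected component $S$ is a proper subset of the samples of one concept. Then $K$ commutes with multiplication by $1_S$. Since $1\in U_\ell$, we get $1_S\in U_\ell$. So some $f\in P_{r\ell}$ takes exactly the two values $0$ and $1$ on that concept's latent samples. But then $f^2=f$ identically, so $f$ is constant, a contradiction. Thus the partition is correct.

\emph{Step 3.} On one cluster, $U_\ell=P_{r\ell}$ and $U_{\ell+1}=P_{r\ell+r}$. Clearly $P_r\subseteq W$. If $f\in W$, then $f=f\cdot1\in P_{r\ell+r}$. Moreover, $fz_1^{r\ell}$ agrees on the samples with an element of $P_{r\ell+r}$. This identity has degree at most $r(2\ell+1)$, so it is a polynomial identity and $\deg f\le r$. Hence $W=P_r$.

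\emph{Step 4.} Let $\delta\in\mathfrak g$. When $\deg f+\deg g\le r$, the relation $f\cdot g-(fg)\cdot1=0$ gives $\delta(fg)=f\,\delta g+g\,\delta f$. This is a polynomial identity, since it has degree at most $2r$. By induction on monomials, $\delta=\sum_iv_i\partial_i$ on $P_r$, where $v_i=\delta z_i$. As $\delta(z_i^r)=rz_i^{r-1}v_i$ lies in $P_r$, each $v_i$ is affine. Conversely, every affine vector field preserves $P_r$ and satisfies the defining conditions. So $\mathfrak g$ consists exactly of the operators
\[
a\cdot\nabla+\delta_B,\qquad\text{where }\delta_B=(Bz)\cdot\nabla,\quad a\in\R^k,\quad B\in\R^{k\times k}.
\]
The first term lowers the degree of a form and the second preserves it. Hence the trace of a product of two such operators is $\operatorname{tr}(\delta_B\delta_{B'})$.

Give $P_r$ the inner product in which the monomials are orthogonal and $\|z^\alpha\|^2=\alpha!$. The adjoint of $z_j\partial_i$ is $z_i\partial_j$, so $\operatorname{tr}(\delta_B\delta_{B^\top})>0$ whenever $B\ne0$. It follows that $\mathfrak n=\{a\cdot\nabla:a\in\R^k\}$, and therefore $W_1=P_1$.

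\emph{Step 5.} The vector $\hat z$ is thus an invertible affine function of $z$. Interpolation in $P_r$ is unique, so we obtain $G_j$ in these coordinates.

\emph{Running time.} We never list all monomials in $x$. Given a basis of $U_i$, multiply it by $1$ and by the $d$ coordinates, and select a basis of $U_{i+1}$ from these at most $n(d+1)$ vectors. The hypothesis implies $\ell<n$, so there are at most $n$ rounds. The other steps solve linear systems of size polynomial in $n$ and $d$. In Step 4 it suffices to impose the condition on a basis of the kernel of the multiplication map $W\otimes W\to\R^n$.\qed

\subsection{Proof of Corollary~\ref{cor:main}}

A nonzero polynomial vanishes at a sample from a density with probability zero. So each new latent sample almost surely lowers the dimension of the subspace of $P_{r(2\ell_++1)}$ vanishing on the earlier ones, until that subspace is zero. This takes $n_0$ samples. Theorems~\ref{thm:threshold} and~\ref{thm:algorithm} now give the recovery guarantee.

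(a) For $t=\lceil2krm^{1/k}\rceil$,
\[
N(2k,t)=N(k,t)\prod_{i=k+1}^{2k}\Big(1+\frac ti\Big)\ge mr^kN(k,t)\ge mN(k,rt).
\]
Since $\lfloor d/C\rfloor\ge2k$, we get $\ell_+\le Ct$. Hence $n_0\le(O(r^2m^{1/k}))^k\le m(2r)^{O(k)}$.

(b) Let $t$ be the least positive integer with $t\ge\log_2m$ and $t^{r-1}\ge4C(2e)^rk^r/d$. Then $t=O(1+\tau+\log m)$, and the hypotheses give $t\le k$. Therefore
\[
\big(mN(k,rt)\big)^{1/t}\le2\Big(\frac{2ek}t\Big)^r\le\frac d{2Ct}\le N(\lfloor d/C\rfloor,t)^{1/t}.
\]
So $\ell_+\le Ct$. The bound on $n_0$ follows from $N(k,u)\le(k+1)^u$.

Finally, let $1\le\ell\le c_r\tau$. Since $\tau\le k$ and $c_r\le1/4$, the integer $b=\lfloor k/(2\ell)\rfloor$ is at least $k/(4\ell)$. Apply Lemma~\ref{lem:sum} with $p=\ell$, $s=m_0=1$ and $q=N(b-1,r)\ge b^r/r!$. It gives an empty signature in degree $\ell$ and in dimension
\[
\ell q\ge\frac{k^r}{4^rr!\,\ell^{r-1}}\ge d.
\]
Delete coordinates to reach dimension $d$. As before, this one example implies the claim for almost every dictionary.\qed

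\section{Deep and homogeneous generators}\label{app:extensions}

\subsection{Proof of Proposition~\ref{prop:deep}}

Consider the example of a complete signature used for Theorem~\ref{thm:threshold}. Every coordinate of every generator lies in
\[
E=\sum_vL_v^r+\sum_{vw\text{ an edge}}(L_v+L_w)^r.
\]
By polarization, $E$ has a basis of $r$th powers of affine forms. In the first case of Proposition~\ref{prop:onto}, the estimates there give $\dim E\le68pB\le C\lfloor d/C\rfloor\le d$. In the second case, $\dim E\le68(k+1)(r+1)\le Ckr$.

A network of the stated width therefore computes each generator. Its first affine map outputs these affine forms, its intermediate maps pass the corresponding coordinates through unchanged, and its last map takes the required linear combinations. So the relevant minors of $\sigma_\ell$ are nonzero polynomials in the weights and biases, and they are nonzero almost everywhere.\qed

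\subsection{Proof of Proposition~\ref{prop:hom}}

Let $H_u$ be the space of forms of degree $u$ in $k$ variables. Apply Theorem~\ref{thm:threshold} and Corollary~\ref{cor:main}(b) with one concept, $k-1$ latent variables and $d-1$ coordinates. Homogenize those coordinates and the constant $1$. This gives $d$ forms of degree $r$ whose $\ell$-fold products span $H_{r\ell}$, and likewise for $\ell+1$, with $\ell=O(1+\tau)$. The same then holds for almost every homogeneous $G$.

Take at least $k-1+N(k,u)$ samples, where $u=\max(r(2\ell+1),r^2)$. Almost surely any $k$ latent samples are linearly independent, none has a zero coordinate, and no nonzero form of degree at most $u$ vanishes on all samples after the first $k-1$.

The monomials in $x$ of degree exactly $\ell$ and $\ell+1$ give $H_{r\ell}$ and $H_{r\ell+r}$ on the samples. Compute $W=\{f:fH_{r\ell}\subseteq H_{r\ell+r}\}$. For $f\in W$, write $fz_1^{r\ell}=g_1$ and $fz_2^{r\ell}=g_2$ on the samples, where $z_1,z_2$ are the first two latent coordinates. Then $g_1z_2^{r\ell}=g_2z_1^{r\ell}$ identically. So $z_1^{r\ell}$ divides $g_1$, and $f\in H_r$. Thus $W=H_r$.

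For each sample $a\le k-1$, let $I_a$ be the elements of $W$ that vanish at it, and compute
\[
J_a=\{f\in W:fW^{r-1}\subseteq I_a^r\}.
\]
To identify $J_a$, use coordinates in which that latent sample is $(1,0,\dots,0)$. Then $I_a^r$ is spanned by the monomials of degree $r^2$ that have degree at least $r$ in $z_2,\dots,z_k$. Multiplying $f$ by $z_1^{r(r-1)}$ shows that $J_a$ consists exactly of the forms that do not involve $z_1$. These are the forms invariant under translation along the sample. Hence $\bigcap_aJ_a$ is spanned by $\alpha^r$, where $\alpha$ is a nonzero linear form vanishing on the first $k-1$ latent samples.

Choose a nonzero $h$ in this intersection and discard those $k-1$ samples. On the remaining samples, $W/h$ is the space of polynomials of degree at most $r$ in the point $z/\alpha(z)$ of the hyperplane $\alpha=1$. The analysis of Step 4 used only identities of degree at most $2r$, so it applies here and returns $H_1/\alpha$.

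Multiply a basis of this space by the real $r$th root of $h$, or of $|h|$ when $r$ is even. At each sample we obtain $\pm Bz$, for one invertible matrix $B$. The signs vary only when $r$ is even, in which case they do not affect the values of $G$. Interpolation gives $G\circ B^{-1}$.

The signs also do not affect the empirical second moment $\hat\Sigma$ of the recovered points. If $Z\sim\mathcal N(0,I)$, then $O(k^2/\varepsilon^2)$ samples make $\mathcal N(0,\hat\Sigma)$ lie within $\varepsilon$ of $\mathcal N(0,BB^\top)$ in total variation, with probability at least $0.9$ (see, for example, \cite{ABH}). This event does not depend on $B$. Applying a map cannot increase total variation, so $\hat G=G\circ B^{-1}\circ\hat\Sigma^{1/2}$ has the required property.\qed

\end{document}
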